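# Duality Gaps for Weakly Continuous Augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract** We study general augmented Lagrangians with perturbations in an infinite dimensional Banach space carrying its weak topology. The valley-at-zero condition, which yields strong duality, forces the coupling function to be discontinuous at the origin. We determine the cost of removing this discontinuity. Let the coupling be upper semicontinuous at the origin, continuous there for one multiplier, nonincreasing in the penalty parameter, and convex and lower semicontinuous on a Banach space of multipliers. If that space is separable or reflexive, the dual value never exceeds the convexified primal value for problems perturbed through finitely many functionals that are independent modulo a fixed subspace of countable dimension. Strong duality for all perturbation functions that are bounded below and lower semicontinuous at the origin requires a multiplier space containing ℓ₁(𝔠), where 𝔠 is the cardinality of the continuum. For separable perturbation spaces, ℓ₁(𝔠) suffices. We also treat bounded perturbations, for couplings bounded on the unit ball.

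**Keywords** General augmented Lagrangian · Weak topology · Duality gap · Nonconvex problem · Shapley–Folkman lemma · Spaces containing ℓ₁

## 1 Introduction

Augmented Lagrangians are a standard means of removing the duality gap of a nonconvex problem. The scheme of Rockafellar and Wets [1] was extended to nonconvex augmenting functions by Huang and Yang [2], and to Banach spaces with the weak topology by Burachik and Rubinov [3] and Zhou and Yang [4], among others. Burachik, Iusem and Melo [5] brought metrizable and nonmetrizable perturbation spaces into one framework. They obtained strong duality in Hausdorff spaces for coupling functions that are upper semicontinuous at the origin and have a valley-at-zero property. More recently, Dolgopolik [6] characterized the zero-duality-gap property for an axiomatic class of augmented Lagrangians, and Bednarczuk and Syga [7] did so in spaces without linear structure. These results decide whether a given coupling closes the gap of a given problem. They do not say which properties a coupling can have if it is to close all gaps.

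Here we address this question for the weak topology, one of the motivating cases of [5]. The ordinary Lagrangian coupling is weakly continuous and has a concave dual function. Weak continuity at the origin means that finitely many linear measurements of the constraint residual can certify that the coupling term is small. In infinite dimensions every coupling covered by [5] loses this property. One might hope to recover it by dropping the valley and using a richer family of multipliers, coupled nonlinearly with the residual.

We prove that this fails for separable and for reflexive Banach spaces of multipliers, under the convexity and monotonicity assumptions of Sect. 2. Indeed, on compact problems with finitely many equality constraints and a generic perturbation operator, such a coupling does not improve on the ordinary Lagrangian bound at all. When the perturbation space is separable, the smallest multiplier space that can close all gaps is ℓ₁(𝔠). We know of no earlier lower bound of this kind for strong duality.

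The closest earlier results belong to Banach space theory. Rosenthal [8] obtained copies of ℓ₁ from bounded independent families of functions. Hagler [9] found copies of ℓ₁(Γ) in large subspaces of C(S), for S dyadic and compact. These results do not apply directly, because our functions may be unbounded and are continuous at only one point. For instance, the continuous linear functionals on ℓ₂ generate its weak topology, yet they form a Hilbert space. Our proof must therefore distinguish linear from nonlinear behavior. It does so by combining a category argument with the Shapley–Folkman lemma, whose use for duality gaps goes back to Aubin and Ekeland [10].

The paper is organized as follows. Section 2 describes the duality scheme and our assumptions. In Sect. 3 we bound the dual value and identify the smallest multiplier space. Section 4 deals with bounded perturbations. In the last section we show that the bound is attained and discuss the assumptions through examples.

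## 2 The Duality Scheme and Standing Assumptions

Let Z be a real normed space, and let Z′ ⊂ Z\* be a linear subspace that separates points. Unless the norm is mentioned, Z carries the topology σ(Z, Z′). This covers weak topologies, weak\* topologies, and pointwise convergence in spaces of bounded functions. Boundedness always refers to the norm, and dimension means Hamel dimension. A Banach space *contains* another if it has a subspace isomorphic to it.

We use the scheme of [5]. The primal problem is to minimize φ : X → ℝ ∪ {+∞}, and its value $M_p$ is assumed finite. Given an extended real-valued parameterization f on X × Z with f(·, 0) = φ, the perturbation function is $\beta(z):=\inf_x f(x,z)$. A coupling function ρ : Z × Y × ℝ₊ → ℝ defines the dual function and the dual value

$$q(y,r):=\inf_{z\in Z}\{\beta(z)-\rho(z,y,r)\},\qquad M_d:=\sup_{y,r}q(y,r).$$

Burachik et al. [5] impose the following conditions.

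(C₁) For all (y, r), the function ρ(·, y, r) vanishes at 0 and is upper semicontinuous there.

(C₂) For each neighborhood V of 0 and each $(y,\bar r)$, the quantity $\inf_{z\notin V}\{\rho(z,y,\bar r)-\rho(z,y,r)\}$ is positive for $r>\bar r$ and tends to ∞ with r.

They prove that these give $M_d=M_p$ whenever β is lower semicontinuous (lsc) at 0 and q is not identically −∞ [5, Theorem 3.2].

**Proposition 2.1** *Assume C₁ and C₂. If* dim Z′ *is uncountable, then ρ(·, y, r) is discontinuous at 0 for every y ∈ Y and r > 0.*

*Proof* Otherwise some difference ρ(·, y, 0) − ρ(·, y, r) is upper semicontinuous at 0. The sets on which it is less than 1/n are then neighborhoods of 0, and they form a base by C₂. So countably many functionals determine a base at 0. Each a ∈ Z′ is bounded on a member of this base, and hence is a linear combination of finitely many of these functionals. This is a contradiction. □

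We keep C₁ and replace C₂ as follows.

**Definition 2.1** The coupling ρ is *admissible* iff Y is a Banach space, C₁ holds, and

(H₁) ρ(z, y, ·) is nonincreasing for all (z, y);

(H₂) ρ(z, ·, r) is convex and lsc for all (z, r);

(H₃) there is y₀ ∈ Y such that ρ(·, y₀, r) is continuous at 0 for all r.

*Remark 2.1* Condition H₁ follows from C₁ and C₂. It allows us to compute $M_d$ using only integer r. Condition H₂ makes q(·, r) concave and upper semicontinuous. Analogues of both are among the axioms of Dolgopolik [6].

**Definition 2.2** The coupling ρ *closes all gaps* iff $M_d=M_p$ whenever β is bounded below and lsc at 0.

*Remark 2.2* We shall use the familiar peak argument of abstract convexity (see Rubinov [11]). Let β be bounded below and lsc at 0, and let ρ(0, ·, ·) = 0. Suppose that for each neighborhood V of 0 and each M > 0, some (y, r) satisfies ρ(·, y, r) ≤ 0 on Z and ρ(·, y, r) ≤ −M on dom β ∖ V. Then $M_d=M_p$. To see this, choose V on which β ≥ β(0) − ε, and take M ≥ β(0) − inf β.

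**Definition 2.3** A parameterized problem has *finite rank* iff β = b ∘ A, where A : Z → ℝᵐ is linear, continuous and onto, and b is extended real-valued. For a linear subspace D ⊂ Z′, set

$$W_D:=\{\nu\in\mathbb R^m: A^*\nu\in D\}^\perp,\qquad L_D:=\inf\{s:(0,s)\in\operatorname{conv}(\operatorname{epi}b\cap(W_D\times\mathbb R))\}.$$

We call $L:=L_{\{0\}}$ the *convexified value*.

Clearly $L\le L_D\le M_p$. If the components of A are linearly independent modulo D, then $L_D=L$.

*Example 2.1* Let X be compact, and let φ₀ : X → ℝ and g : X → ℝᵐ be continuous, with 0 ∈ g(X). Consider

$$\text{minimize }\varphi_0(x)\quad\text{subject to}\quad g(x)=0, \tag{1}$$

with the constraint perturbed to g(x) = Az. The parameterization is lsc and satisfies the compactness assumption of [5, Theorem 4.1]. The function β is bounded below, and it is lsc at 0 by [5, Proposition 4.1]. The same β results from perturbing the right-hand side of an operator equation G(x) + Tu = 0, where u is a free variable, T has range ker A, and g = A ∘ G.

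The convex hull in Definition 2.3 is now a compact set plus a vertical half-line, and it contains $(0,M_p)$. Separation therefore gives

$$L_D=\sup_{\nu\in\mathbb R^m}\min\{\varphi_0(x)-\langle\nu,g(x)\rangle: g(x)\in W_D\}. \tag{2}$$

Thus L is the ordinary Lagrangian bound. The bound $L_D$ keeps the combinations of constraints that correspond to D and dualizes the others.

A special case, for a ∈ Z′ ∖ {0}, is

$$\text{minimize }-x^2\quad\text{subject to}\quad x\in[-1,1],\ x=0,\qquad\text{perturbed to } x=a(z). \tag{3}$$

Here $M_p=0$ and L = −1.

## 3 Dual Values and the Size of the Multiplier Space

Throughout this section ρ is admissible, and Ŷ := Y × ℝ carries the sum norm. We use two classical results.

*Shapley–Folkman lemma* [12]. Given finitely many sets $Q_i\subset\mathbb R^d$, each point of $\sum_i\operatorname{conv}Q_i$ is a sum of points $x_i\in\operatorname{conv}Q_i$ such that $x_i\in Q_i$ for all but at most d indices.

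*Free set theorem* (Hajnal [13]). Let Γ be uncountable, and let $E_k\subset\Gamma$ be finite for each k ∈ Γ. Then some Γ′ ⊂ Γ of the same cardinality satisfies $i\notin E_k$ for all distinct i, k ∈ Γ′.

Our first lemma replaces ρ by a coupling that is linear in the multiplier.

**Lemma 3.1** *For each r ≥ 0 there is a map $h_r:Z\to\hat Y^*$ such that*

$$h_r(z)(y-y_0,1)\ge-\rho(z,y,r)\quad\text{for all } z,y, \tag{4}$$

*and such that, for each u ∈ Ŷ, the function $z\mapsto h_r(z)u$ vanishes at 0 and is continuous there. If every ρ(·, y, r) is bounded on a set U, then $h_r(U)$ is bounded.*

*Proof* A finite lsc convex function on a Banach space is continuous. Hence ρ(z, ·, r) has a subgradient s(z) at y₀. Put

$$h_r(z)(y,c):=-\langle s(z),y\rangle-c\,\rho(z,y_0,r).$$

The subgradient inequality gives (4), and also

$$\pm\langle s(z),y\rangle\le\rho(z,y_0\pm y,r)-\rho(z,y_0,r).$$

By C₁ and H₃, the right-hand side vanishes at 0 and is upper semicontinuous there. This proves the continuity assertion. The last assertion follows from the same inequality and the uniform boundedness principle. □

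By continuity, each function $h_r(\cdot)u$ is bounded on a subspace of finite codimension. Completeness of Y makes the codimension uniform.

**Lemma 3.2** *For each r there is an integer N ≥ 1 with the following property. For every u ∈ Ŷ there is a linear map $F:Z\to\mathbb R^N$ such that $|h_r(z)u|\le N\|u\|$ for all z ∈* ker *F.*

*Proof* Let $Y_k$ consist of those u for which there are $a_1,\dots,a_k\in Z^*$, of norm at most k, such that

$$\max_i|a_i(z)|<1\ \Longrightarrow\ |h_r(z)u|\le1.$$

These sets cover Ŷ by Lemma 3.1.

Each $Y_k$ is closed. Indeed, let $u_n\to u$ with $u_n\in Y_k$, and let $(a_i)$ be a weak\* cluster point of the corresponding tuples $(a_i^n)$. If $\max_i|a_i(z)|<1$, then $\max_i|a_i^n(z)|<1$ for infinitely many n. Hence $|h_r(z)u|\le1$.

By Baire's theorem, some $Y_k$ contains a closed ball of radius δ > 0. For u ≠ 0, the vector δu/‖u‖ is a difference of two elements of $Y_k$. Therefore $|h_r(z)u|\le2\|u\|/\delta$ on the common kernel of 2k functionals. Take N ≥ max{2k, 2/δ}. □

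We shall need to land exactly in this kernel. The Shapley–Folkman lemma leaves a few fractional terms, at which nothing is known about the coupling. The next lemma replaces them by many small terms, using Auerbach's device of bases of maximal volume.

**Lemma 3.3** *Let $(v_{ij},g_{ij})\in\mathbb R^N\times[-G,G]$ be a finite family, where i ∈ I and $j\in J_i$. Let $\lambda_{ij}\ge0$ satisfy $\sum_j\lambda_{ij}=1$ and $\sum_j\lambda_{ij}v_{ij}=0$ for each i. Then for each integer K ≥ 1 there are a set I′ ⊂ I, indices j(i) for i ∈ I′, and reals $\mu_{ij}$ with $\sum_{i,j}\mu_{ij}v_{ij}=0$, such that*

(a) *for i ∈ I′, $\mu_{ij}=1$ if j = j(i), and $\mu_{ij}=0$ otherwise;*

(b) *for i ∉ I′, $\sum_j|\mu_{ij}|\le N(N+1)/K$;*

(c) $\sum_{i\in I'}g_{ij(i)}\ge\sum_{i,j}\lambda_{ij}g_{ij}-(NK+N+1)G$.

*Proof* We remove indices from I in K rounds. In round l, consider the vectors $v_{ij}$ whose index i is still present. Choose among them a basis $\mathcal B_l$ of their span with the largest absolute determinant (the empty basis if the span is {0}). Then remove the at most N indices i that it uses. By Cramer's rule, every vector considered in this round is a combination of $\mathcal B_l$ with coefficients in [−1, 1].

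Let I₁ be the set left after K rounds. Apply the Shapley–Folkman lemma to the sets $Q_i:=\{(v_{ij},g_{ij}):j\in J_i\}$, i ∈ I₁. We obtain I′ ⊂ I₁ with |I₁ ∖ I′| ≤ N + 1, indices j(i), and points $(w_i,g_i)\in\operatorname{conv}Q_i$, such that

$$\sum_{i\in I_1}\Big(0,\sum_j\lambda_{ij}g_{ij}\Big)=\sum_{i\in I'}(v_{ij(i)},g_{ij(i)})+\sum_{i\in I_1\setminus I'}(w_i,g_i).$$

Since |I ∖ I₁| ≤ NK, the last coordinate gives (c).

For every l, the vector $w:=\sum_{i\in I_1\setminus I'}w_i$ is a combination of $\mathcal B_l$ with coefficients of modulus at most N + 1. Average these K representations, and use the resulting coefficients as $\mu_{ij}$ for the removed indices. Each removed index occurs in one round only, so (b) holds for it. Set $\mu_{ij}=0$ on I₁ ∖ I′, and define $\mu_{ij}$ on I′ by (a). Then $\sum_{i,j}\mu_{ij}v_{ij}=\sum_{i\in I'}v_{ij(i)}+w=0$. □

Fix a Hamel basis B of Z′ and write $z_t:=t(z)$ for t ∈ B. For finite S ⊂ B, the map $\pi_S(z):=(z_t)_{t\in S}$ is onto $\mathbb R^S$. The sets $\{z:\|\pi_Sz\|_\infty\le\tau\}$, τ > 0, form a base at 0. When P ⊂ S, we regard $\mathbb R^P$ as a subspace of $\mathbb R^S$ by adding zero coordinates.

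**Definition 3.1** A finite set P ⊂ B is *active* iff there are (y, r) ∈ Y × ℕ, a finite set S with P ⊂ S ⊂ B, and finitely many $\zeta_j\in\mathbb R^P$, $\gamma_j\in\mathbb R$ and $\lambda_j\ge0$, such that

$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\zeta_j=0,\qquad\sum_j\lambda_j\gamma_j>0,$$

and $-\rho(z,y,r)\ge\gamma_j$ whenever $\pi_Sz=\zeta_j$.

Taking z = 0 shows that the empty set is not active. The conditions remain true if S is enlarged.

**Proposition 3.1** *Let κ be a cardinal of uncountable cofinality. If there are κ pairwise disjoint active sets, then Y contains ℓ₁(κ).*

*Proof* Denote the sets by $P_i$, i ∈ Γ, and their data by $y_i,r_i,S_i,\zeta_{ij},\gamma_{ij},\lambda_{ij}$. We shrink Γ three times, keeping its cardinality.

First, since κ has uncountable cofinality, we may assume that all $r_i$ equal one r and that, for one integer n,

$$\|y_i\|\le n,\qquad|\gamma_{ij}|\le n,\qquad\|\zeta_{ij}\|_\infty\le n,\qquad\sum_j\lambda_{ij}\gamma_{ij}\ge1/n.$$

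Put $h:=h_r$ and $e_i:=(y_i-y_0,1)$, and take N from Lemma 3.2. By (4),

$$\pi_{S_i}z=\zeta_{ij}\ \Longrightarrow\ h(z)e_i\ge\gamma_{ij}. \tag{5}$$

Second, by Lemma 3.1 we may enlarge the sets $S_i$ and shrink Γ so that, for one τ > 0,

$$\|\pi_{S_i}z\|_\infty\le\tau\ \Longrightarrow\ |h(z)e_i|\le1/(8n). \tag{6}$$

Third, each $S_k$ meets only finitely many $P_i$. By the free set theorem we may assume that

$$P_i\cap S_k=\emptyset\quad\text{for } i\ne k. \tag{7}$$

Choose an integer K with nN(N + 1)/K ≤ τ, and put θ := 1/(8n²(NK + N + 1)). We claim that, for finitely supported coefficients,

$$\sum_i|c_i|=1,\quad\max_i|c_i|\le\theta\quad\Longrightarrow\quad\Big\|\sum_ic_ie_i\Big\|\ge\frac1{4nN}. \tag{8}$$

Let $u:=\sum_ic_ie_i$ and $I:=\{i:c_i>0\}$. Replacing u by −u if necessary, assume that $\sum_{i\in I}c_i\ge1/2$. Take the map F given for u by Lemma 3.2. Let S be the union of the sets $S_i$ with $c_i\ne0$, and let $R:\mathbb R^S\to Z$ be a linear right inverse of $\pi_S$. Apply Lemma 3.3 with

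$$v_{ij}:=FR\zeta_{ij},\qquad g_{ij}:=c_i\gamma_{ij}\quad(i\in I),\qquad G:=\theta n.$$

The point $z:=R\big(\sum_{i,j}\mu_{ij}\zeta_{ij}\big)$ lies in ker F.

By (7), we have $\pi_{S_k}z=\sum_j\mu_{kj}\zeta_{kj}$ if k ∈ I, and $\pi_{S_k}z=0$ if $c_k<0$. Hence (5) applies for k ∈ I′, by (a). For every other k with $c_k\ne0$, (6) applies, by (b) and the choice of K. Using (c), we get

$$N\|u\|\ge h(z)u\ge\sum_{k\in I'}c_k\gamma_{kj(k)}-\frac1{8n}\ge\frac1{2n}-(NK+N+1)\theta n-\frac1{8n}=\frac1{4n}.$$

This proves (8).

Finally, choose an integer l with 1/(2l) ≤ θ, and partition Γ into κ blocks of size 2l. In each block, combine the $e_i$ with l coefficients equal to 1/(2l) and l equal to −1/(2l). The resulting vectors $x_\xi$ lie in Y × {0} and have norm at most n. By (8),

$$\Big\|\sum_\xi c_\xi x_\xi\Big\|\ge\frac1{4nN}\sum_\xi|c_\xi|$$

for all finitely supported coefficients. Their closed span is therefore isomorphic to ℓ₁(κ). □

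We now come to the main result. The subspace D depends only on the coupling, and no regularity of the problem is required.

**Theorem 3.1** *Let ρ be admissible, and let κ be a cardinal of uncountable cofinality such that Y does not contain ℓ₁(κ). Then there is a linear subspace D ⊂ Z′, with* dim *D < κ, such that $M_d\le L_D$ for every problem of finite rank.*

*Proof* Take a maximal family of pairwise disjoint active sets, and let B₀ be its union. Proposition 3.1 gives |B₀| < κ. By maximality, every active set meets B₀. Put D := span B₀.

Suppose that $M_d>L_D$ for some β = b ∘ A. Then there are (y, r) ∈ Y × ℕ, points $(w_j,b_j)\in\operatorname{epi}b$ with $w_j\in W_D$, and convex weights $\lambda_j$, such that

$$\sum_j\lambda_jw_j=0,\qquad\sum_j\lambda_jb_j<q(y,r)\le M_p.$$

Write $A=\tilde A\pi_S$ with S ⊂ B finite, and put P := S ∖ B₀. A vector ν is orthogonal to $\tilde A(\mathbb R^P)$ exactly when the expansion of A\*ν in the basis B involves no element of P, that is, when A\*ν ∈ D. Thus $\tilde A(\mathbb R^P)=W_D$. A linear right inverse then gives $\zeta_j\in\mathbb R^P$ with $\tilde A\zeta_j=w_j$ and $\sum_j\lambda_j\zeta_j=0$.

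If $\pi_Sz=\zeta_j$, then $\beta(z)\le b_j$, and so

$$-\rho(z,y,r)\ge q(y,r)-b_j=:\gamma_j.$$

Since $\sum_j\lambda_j\gamma_j>0$, the set P is active. But P does not meet B₀, a contradiction. □

**Corollary 3.1** *Let Z be an infinite dimensional Banach space with the weak topology. Let ρ be admissible, with Y separable or reflexive. Then there is a subspace $D\subset Z^*$ of at most countable dimension such that $M_d\le L$ for every problem of finite rank in which the components of A are linearly independent modulo D. These operators form a dense $G_\delta$ subset of $(Z^*)^m$ in the norm topology. In particular, problem (3) has duality gap at least 1 for every a ∉ D.*

*Proof* The space Y does not contain ℓ₁(ℵ₁), so Theorem 3.1 applies with κ = ℵ₁. Write D as an increasing union of finite dimensional spaces $D_k$. Independence modulo $D_k$ is an open and dense condition, and Baire's theorem completes the proof. □

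**Theorem 3.2**

(i) *If an admissible coupling closes all gaps, then Y contains ℓ₁(κ) for every cardinal κ ≤* dim *Z′ of uncountable cofinality.*

(ii) *There is an admissible coupling with Y = ℓ₁(*dim *Z′) that is linear in y, is continuous on all of Z, and closes all gaps.*

*Proof* If (i) fails for some κ, the subspace D of Theorem 3.1 is proper. Problem (3) then has a gap for any a ∉ D. For (ii), take Y = ℓ₁(B) and

$$\rho(z,y,r):=-\sum_{t\in B}y_t\min\{1,|z_t|\}.$$

The series converges uniformly, so it is continuous in z. Remark 2.2 applies with y a large multiple of the indicator function of a finite set. □

*Remark 3.1* The cardinal 𝔠 has uncountable cofinality, and every infinite dimensional Banach space has dimension at least 𝔠 (see Lacey [14]). So, for the weak topology of any infinite dimensional Banach space, an admissible coupling that closes all gaps has a multiplier space containing ℓ₁(𝔠). If Z is also separable, then dim Z\* = 𝔠, and ℓ₁(𝔠) is the smallest such multiplier space with respect to isomorphic embedding. We do not claim that every space containing ℓ₁(𝔠) will serve.

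## 4 Bounded Perturbations

In infinite dimensions, the perturbation function of a problem of finite rank has an unbounded domain. We now ask what remains of the obstruction when dom β is bounded. In this section Z is a Banach space with the weak topology, and U is its closed unit ball.

**Definition 4.1** An admissible coupling *closes bounded gaps* iff every ρ(·, y, r) is bounded on U, and $M_d=M_p$ whenever β is bounded below, is lsc at 0, and has bounded domain.

Recall that a Rosenthal compactum is a space homeomorphic to a pointwise compact set of functions of the first Baire class on a Polish space. It has at most 𝔠 points. If Z is separable and does not contain ℓ₁, the unit ball of Z\*\* with the weak\* topology is a Rosenthal compactum (Odell and Rosenthal [15]). The Radon probability measures on a Rosenthal compactum again form one (Godefroy [16]).

**Theorem 4.1** *Let Z be a separable Banach space with the weak topology.*

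(i) *Some coupling with Y separable or reflexive closes bounded gaps if and only if $Z^*$ is separable. In that case Y = {0} suffices.*

(ii) *Some coupling with Y not containing ℓ₁(𝔠) closes bounded gaps if and only if Z does not contain ℓ₁.*

*Proof* We first prove sufficiency. If $\{d_i\}$ is norm dense in Z\*, put

$$\sigma(z):=\sum_i2^{-i}\min\{1,|d_i(z)|\},\qquad\rho:=-r\sigma.$$

A bounded sequence along which σ tends to 0 is weakly null. Hence σ is bounded away from 0 on dom β ∖ V for each neighborhood V of 0, and Remark 2.2 applies.

If Z does not contain ℓ₁, let Y be the space of weak\* continuous functions on the unit ball of Z\*\* that vanish at 0, with the supremum norm. By the results just quoted, |Y\*| ≤ 𝔠. The dual of ℓ₁(𝔠) has $2^{\mathfrak c}$ elements, so Y does not contain ℓ₁(𝔠). The coupling

$$\rho(z,y,r):=-y\big(z/(1+\|z\|)\big)$$

is bounded in z and weakly continuous at 0. Remark 2.2 applies with y of the form $M\sum_{i\le k}|a_i|$, where $a_i\in Z^*$.

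For necessity, let ρ close bounded gaps. By Lemma 3.1, each $h_r(U)$ is bounded. Given a ∈ Z\*, let β equal 0 at 0, −2 on {z ∈ U : |a(z)| ≥ 1}, and +∞ elsewhere. This is the perturbation function of a problem in which X is a single point. Some (y, r) has q(y, r) ≥ −1, so (4) gives r ∈ ℕ and e ∈ Y × {1} with

$$z\in U,\ |a(z)|\ge1\ \Longrightarrow\ h_r(z)e\ge1. \tag{9}$$

*Necessity in* (i). Let U₀ be a countable norm dense subset of U. The seminorm $|u|_r:=\sup_{z\in U_0}|h_r(z)u|$ on Ŷ has a countable dense set $\mathcal U_r$. This is clear if Y is separable. If Y is reflexive, the closed span of $h_r(U_0)$ is separable and reflexive, and so has a separable dual. The seminorm $|u|_r$ is bounded by a multiple of the norm of u in that dual.

For r ∈ ℕ and $u\in\mathcal U_r$, choose a finite set $F_{r,u}\subset Z^*$ such that $h_r(z)u<1/2$ whenever |d(z)| < 1 for all $d\in F_{r,u}$. If Z\* is not separable, some a is at distance greater than 1 from the span of all these sets. Take r and e as in (9), and $u\in\mathcal U_r$ with $|u-e|_r<1/2$.

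The restriction of a to the common kernel of $F_{r,u}$ has norm $\operatorname{dist}(a,\operatorname{span}F_{r,u})>1$. Hence some z ∈ U₀ satisfies a(z) > 1 and |d(z)| < 1 for all $d\in F_{r,u}$. Then $h_r(z)e<1$, contrary to (9).

*Necessity in* (ii). Let $(x_l)\subset Z$ be equivalent to the basis of ℓ₁, with $\|x_l\|\le1/2$. We begin with a standard construction of independent functionals (compare Pełczyński [17]). Let |Γ| = 𝔠, and let $(\omega_l)$ be a dense sequence in the separable space $\{-1,1\}^\Gamma$. By the Hahn–Banach theorem there are $a_i\in Z^*$ with $a_i(x_l)=\omega_l(i)$.

Evaluation along $(\omega_l)$ embeds $C(\{-1,1\}^\Gamma)$ isometrically in $\ell_\infty$. Extend the Haar integral to a functional 𝔪 on $\ell_\infty$ of norm one. It is positive because 𝔪(1) = 1. For finite J ⊂ Γ, the sequences $w_J:=\big(\prod_{i\in J}\omega_l(i)\big)_l$ are orthonormal for the form (v, w) ↦ 𝔪(vw). For d ∈ Z\*, put $\tilde d:=(d(x_l))_l$ and $\hat d(J):=\mathfrak m(\tilde d\,w_J)$. Bessel's inequality gives $\sum_J\hat d(J)^2<\infty$.

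Apply (9) to each $2a_i$, obtaining $r_i$ and $e_i$. On a set Γ′ of cardinality 𝔠, all $r_i$ equal one r, and $\|e_i\|\le n$ for one n. Write $h:=h_r$, and let H bound ‖h‖ on U. For k ∈ Γ′, choose a finite set $F_k\subset Z^*$ such that $|h(z)e_k|\le1/4$ whenever |d(z)| ≤ 2 for all $d\in F_k$. Then choose a finite set $E_k\subset\Gamma$ with

$$\sum_{d\in F_k}\ \sum_{J\not\subset E_k}\hat d(J)^2\le\frac1{4nH}. \tag{10}$$

By the free set theorem we may assume that $i\notin E_k$ for distinct i, k ∈ Γ′.

Let $u=\sum_{i\in\Gamma'}c_ie_i$ be a finite sum with $\sum_i|c_i|=1$. Put $I:=\{i:c_i>0\}$, and assume, after a change of sign, that $s:=\sum_{i\in I}c_i\ge1/2$. For $\varepsilon\in\{-1,1\}^I$, define $\xi_\varepsilon\in Z^{**}$ by

$$\xi_\varepsilon(d):=\mathfrak m\Big(\tilde d\prod_{i\in I}(1+\varepsilon_iw_{\{i\}})\Big)-\mathfrak m(\tilde d)=\sum_{\emptyset\ne J\subset I}\hat d(J)\prod_{i\in J}\varepsilon_i.$$

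The Riesz product in this formula is nonnegative and has mean 1, so $\|\xi_\varepsilon\|\le1$. Also $\xi_\varepsilon(a_i)=\varepsilon_i$ for i ∈ I. By Goldstine's theorem, some $z_\varepsilon\in U$ agrees with $\xi_\varepsilon$ to within 1/2 on each $a_i$ with i ∈ I and on each set $F_k$ with $c_k<0$. In particular, $h(z_\varepsilon)e_i\ge1$ for i ∈ I.

Now choose ε uniformly at random, and let $c_k<0$. Since $I\cap E_k=\emptyset$, the mean of $\sum_{d\in F_k}\xi_\varepsilon(d)^2$ is at most 1/(4nH), by (10). So $|h(z_\varepsilon)e_k|\le1/4$ except with probability at most 1/(4nH). This quantity never exceeds nH, and therefore its mean is at most 1/2. Averaging $h(z_\varepsilon)u$ gives

$$H\|u\|\ge s-(1-s)/2\ge1/4.$$

Thus $(e_i)_{i\in\Gamma'}$ is equivalent to the basis of ℓ₁(𝔠). Differences of disjoint pairs span a copy of ℓ₁(𝔠) in Y × {0}. □

*Remark 4.1* The last part of the proof does not use separability of Z. Thus for Z = C[0, 1], L¹[0, 1] or $L^\infty[0,1]$, a coupling that closes bounded gaps must have a multiplier space containing ℓ₁(𝔠). For separable reflexive Z, on the other hand, the obstruction of Sect. 3 disappears when perturbations are bounded.

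## 5 Examples of Augmented Lagrangians

We return to the setting of Sect. 2. Our first examples show that the bound in Theorem 3.1 is attained.

**Proposition 5.1** *Let Z′ be norm closed in $Z^*$, and let $(d_t)_{t\in\Gamma}$ be a Hamel basis of a subspace D ⊂ Z′. With Y = Z′ × ℓ₁(Γ), the coupling*

$$\rho_D(z,(a,\eta),r):=a(z)-\sum_{t\in\Gamma}\eta_t\min\{1,|d_t(z)|\}$$

*is admissible, and $M_d=L_D$ for every problem of Example 2.1. If Γ ⊂ ℕ, the same holds with Y = Z′ and $\eta_t=r2^{-t}$.*

*Proof* Admissibility follows from uniform convergence of the series.

Let $c<L_D$. By (2) and compactness, there are ν and δ > 0 such that φ₀(x) − ⟨ν, g(x)⟩ > c whenever $\operatorname{dist}(g(x),W_D)\le\delta$. Choose a finite F ⊂ Γ such that the span of $\{d_t:t\in F\}$ contains $D\cap A^*(\mathbb R^m)$. For some τ > 0, the inequalities $|d_t(z)|\le\tau$, t ∈ F, imply $\operatorname{dist}(Az,W_D)\le\delta$. Take a = A\*ν. Since φ₀ − ⟨ν, g⟩ is bounded below, we have q ≥ c whenever η ≥ 0 is large enough on F. Hence $M_d\ge L_D$.

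Conversely, fix (a, η) and ε > 0. Choose a finite F with $\sum_{t\notin F}|\eta_t|\le\varepsilon$, and let $Z_F$ be the common kernel of the $d_t$, t ∈ F. Every ν orthogonal to $A(Z_F)$ has A\*ν ∈ D, so $A(Z_F)\supset W_D$. Let $R:W_D\to Z_F$ be linear with ARw = w. For all (w, s) ∈ epi b with $w\in W_D$, we have q ≤ s − a(Rw) + ε. Taking convex combinations gives $q\le L_D+\varepsilon$. □

*Remark 5.1* Let Z′ be norm closed. Theorem 3.1 and Proposition 5.1 together give a normal form. On the problems of Example 2.1, the dual value of any admissible coupling with Y separable or reflexive is at most that of a single coupling of the classical type

$$a(z)-r\sum_i2^{-i}\min\{1,|d_i(z)|\}.$$

*Example 5.1* Let Z be an infinite dimensional Hilbert space with the weak topology. Let Ψ : Z → Z be weak-to-weak continuous at 0, and let σ ≥ 0 be weakly continuous at 0, with Ψ(0) = 0 and σ(0) = 0. The coupling ⟨y, Ψ(z)⟩ − rσ(z) is admissible with Y = Z. It is modeled on the variable transformations of Zhang and Yang [18]; see also [5, Example 5.2]. By Corollary 3.1, no such choice of Ψ and σ improves on the ordinary Lagrangian bound of (1) for generic A.

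The remaining examples show that continuity, convexity and completeness are all needed in Corollary 3.1. In each of them Z = ℓ₂ has the weak topology, Y is separable, and ρ closes all gaps by Remark 2.2.

*Example 5.2* The sharp coupling ⟨y, z⟩ − r‖z‖, with Y = ℓ₂, satisfies C₁, C₂, H₁ and H₂. Only H₃ fails.

*Example 5.3* Let Y be the Hilbert space of square summable sequences $y=(y_i)$ in ℓ₂, and put

$$\rho(z,y,r):=-r\sum_{i\le r}\langle y_i,z\rangle^2.$$

This coupling is weakly continuous in z, nonincreasing in r and smooth in y. Only convexity in y fails.

*Example 5.4* Let Y be the space of bounded finite rank operators on ℓ₂ with the Hilbert–Schmidt norm, and put ρ(z, y, r) := −⟨yz, z⟩. Conditions C₁ and H₁–H₃ hold, but Y is not complete. On the completion of Y, the same formula defines a coupling that is linear in y and weakly sequentially continuous in z. Hence C₁ and H₃ cannot both be replaced by their sequential versions.
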